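\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spanl}{span}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The truncated real radical and maximum rank moment matrices:\\
a counterexample and a short proof of the corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\begin{abstract}
Kernels of positive semidefinite moment matrices are used to compute real
radical ideals. The main theorem of a 2016 paper of Wang, Reid and Wolkowicz
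asserts that a maximum rank moment matrix of order $d$ whose kernel is
ideal-like yields the whole real radical up to degree $d$.

That theorem is false as stated. Two quadrics in two variables give a
counterexample, and there is one for every $d\geq2$ and every number $n\geq2$
of variables. Two cubics show that the accompanying algorithm also fails.

The theorem becomes true if ``ideal-like'' is replaced by ``has a flat
extension'', a condition which that paper takes to be equivalent. We prove
this version in under a page, without the flat extension theorem, representing
measures or the Real Nullstellensatz. Conversely, the conclusion holds only if
some maximum rank matrix has a flat extension. We also prove the theorem under
its original hypothesis when $n=1$, when $d=1$, and when $d$ is large enough
for the given system.
\end{abstract}

\section{Introduction}

Lasserre, Laurent and Rostalski \cite{LLR} showed how to read the real radical
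of an ideal $I$ with finitely many real zeros from the kernel of a positive
semidefinite moment matrix of maximum rank. A rank condition called flatness
tells them when the order of the matrix is large enough. The kernel generates
the real radical at large orders in positive dimension too, but it is harder to
know when to stop; see Baldi and Mourrain \cite{BM}. Wang, Reid and Wolkowicz
\cite[Theorem 3.1]{WRW} proposed a test for each fixed order $d$. It says that
if the kernel $K(\lambda_d)$ is closed under those multiplications which stay
within degree $d$, that is, if it is \emph{ideal-like}, then
\begin{equation}\label{eq:goal}
K(\lambda_d)=\{g\in\sqrt[\R]{I}:\deg g\leq d\}.
\end{equation}

This statement cannot be proved at full strength, because it is false. For
$I=\langle y-x^2,\,xy-x\rangle$ and $d=2$, the maximum rank kernel is the span
of the two generators. It is ideal-like and it misses $y^2-y\in I$
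(Example~\ref{ex:two}). The gap in \cite{WRW} is its Theorem 2.3, which
attributes to Curto and Fialkow \cite{CF96} the assertion that a positive
semidefinite moment matrix with ideal-like kernel has a flat extension. Their
theorem extends a matrix which is already flat, and the stronger assertion is
known to fail \cite{CF02,CFM}. We do not know of an earlier counterexample to
\eqref{eq:goal} under the hypotheses of \cite{WRW}.

The proof in \cite{WRW} uses the ideal-like property only to obtain a flat
extension. We therefore assume a flat extension and give a simpler proof of
\eqref{eq:goal} (Theorem~\ref{thm:main}). This corrected implication is
essentially due to \cite{LLR}. The proofs known to us obtain the inclusion
$\supseteq$ by extending the matrix to all orders or by representing it by an
atomic measure. Short treatments of these steps are in \cite{Sch,LM,LQ}. They
obtain the inclusion $\subseteq$ from the Real Nullstellensatz, as in
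\cite[Theorem 3.3]{BM}. Our proof needs none of these results. For $\supseteq$
we substitute commuting self-adjoint operators into the identity which defines
the real radical. For $\subseteq$ we separate a compact convex set from a
subspace. Both tools are standard, and Remark~\ref{rem:credit} gives their
sources. The Real Nullstellensatz enters only in a converse, which shows that
the correction is sharp.

Section~\ref{sec:special} proves the cases in which the original hypothesis
suffices. The counterexamples are in Section~\ref{sec:ex}; they can be checked
by hand from the definitions.

\section{Real radicals and truncated moment matrices}

\subsection{The real radical}

Let $\R[x]=\R[x_1,\dots,x_n]$ and let $\R[x]_d$ be its subspace of polynomials
of degree at most $d$. For $W\subseteq\R[x]$ put $W_{(\leq d)}=W\cap\R[x]_d$.
We fix a system $F=\{f_1,\dots,f_m\}\subseteq\R[x]$, write $I$ for the ideal it
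generates, and write $V_\R(I)\subseteq\R^n$ for its set of real zeros. As in
\cite{WRW}, the real radical is defined by
\begin{equation}\label{eq:rr}
J=\sqrt[\R]{I}=\Bigl\{g\in\R[x]:\ g^{2t}+\sum_j q_j^2\in I
\text{ for some } t\geq1 \text{ and } q_j\in\R[x]\Bigr\}.
\end{equation}
Clearly $I\subseteq J$, and the elements of $J$ vanish on $V_\R(I)$. The next
fact is classical and follows from the binomial formula. Its proof is recalled
in the Appendix.

\begin{lemma}\label{lem:real}
The set $J$ is an ideal. If $p_1^2+\dots+p_k^2\in J$, then
$p_1,\dots,p_k\in J$.
\end{lemma}

The following theorem is used only for the converse, Theorem~\ref{thm:main}(c).

\begin{theorem}[Real Nullstellensatz {\cite[Section 4.1]{BCR}}]\label{thm:rn}
Every real polynomial which vanishes on $V_\R(I)$ belongs to $J$.
\end{theorem}

\subsection{Truncated moment matrices}

\begin{defi}[Moment matrix and kernel]
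Let $\lambda_d$ be a linear form on $\R[x]_{2d}$. Its \emph{moment matrix}
$M(\lambda_d)$ is the matrix of the bilinear form
$(p,q)\mapsto\lambda_d(pq)$ on $\R[x]_d$ in the monomial basis. Its
\emph{kernel} is
\[
K(\lambda_d)=\{p\in\R[x]_d:\lambda_d(pq)=0\text{ for all }q\in\R[x]_d\}.
\]
\end{defi}

In \cite{WRW} this space is written $\mathbb{P}\ker M(\lambda_d)$. If
$M(\lambda_d)\succeq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
K(\lambda_d)=\{p\in\R[x]_d:\lambda_d(p^2)=0\}.
\end{equation}

\begin{defi}[Feasible form]
Let $d\geq\max_i\deg f_i$. We call $\lambda_d$ \emph{feasible} if
$M(\lambda_d)\succeq0$ and $F\subseteq K(\lambda_d)$. A feasible form has
\emph{maximum rank} if no feasible form on $\R[x]_{2d}$ has a moment matrix of
larger rank.
\end{defi}

The condition $F\subseteq K(\lambda_d)$ is the equation
$B\cdot M(\lambda_d)=0$ of \cite{WRW}, where $B$ is the coefficient matrix
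of $F$.

\begin{remark}\label{rem:max}
If $\lambda_d$ and $\mu_d$ are feasible, so is their sum, and by \eqref{eq:cs}
its kernel is $K(\lambda_d)\cap K(\mu_d)$. Hence
$K(\lambda_d)\subseteq K(\mu_d)$ whenever $\lambda_d$ has maximum rank. In
particular all forms of maximum rank have the same kernel. The normalization
$\lambda_d(1)=1$ of \cite{WRW} therefore makes no difference: if any feasible
form satisfies it, then every form of maximum rank does after scaling.
\end{remark}

\begin{defi}[Flatness]
A form $\lambda_s$ with $s\geq1$ and $M(\lambda_s)\succeq0$ is \emph{flat} if
$\rank M(\lambda_s)=\rank M(\lambda_{s-1})$, where $\lambda_{s-1}$ is its
restriction to $\R[x]_{2s-2}$. We then call $\lambda_s$ a \emph{flat extension}
of $\lambda_{s-1}$.
\end{defi}

\section{The real radical up to a given degree}\label{sec:main}

We first state the assertion of \cite{WRW} precisely.

\begin{defi}[Ideal-like kernel \cite{CF96,WRW}]
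The vector space $K(\lambda_d)$ is \emph{ideal-like} if $pq\in K(\lambda_d)$
whenever $p\in K(\lambda_d)$, $q\in\R[x]$ and $\deg(pq)\leq d$.
\end{defi}

\begin{claim}[{\cite[Theorem 3.1]{WRW}}; false in general]\label{claim}
Let $d=\max_i\deg f_i$. If $\lambda_d$ is feasible of maximum rank and
$K(\lambda_d)$ is ideal-like, then $K(\lambda_d)=J_{(\leq d)}$.
\end{claim}

The corrected statement makes no assumption on the dimension of $V_\R(I)$.

\begin{theorem}\label{thm:main}
Let $d\geq\max_i\deg f_i$ and let $\lambda_d$ be feasible of maximum rank.
\begin{enumerate}
\item[(a)] We have $K(\lambda_d)\subseteq J_{(\leq d)}$.
\item[(b)] If $\lambda_d$ has a flat extension, then
$K(\lambda_d)=J_{(\leq d)}$.
\item[(c)] If $K(\lambda_d)=J_{(\leq d)}$, then some feasible form of maximum
rank on $\R[x]_{2d}$ has a flat extension.
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:max}, parts (b) and (c) say that \eqref{eq:goal} holds if and
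only if some form of maximum rank has a flat extension. The proof rests on two
lemmas, one for each inclusion.

\begin{lemma}\label{lem:sep}
For each $d\geq\max_i\deg f_i$ there is a feasible form $\mu_d$ with
$K(\mu_d)=J_{(\leq d)}$.
\end{lemma}

\begin{proof}
Write $\R[x]_d=J_{(\leq d)}\oplus N$. If $N=0$, take $\mu_d=0$. Otherwise choose
a norm on $N$. The compact convex set
\[
C=\conv\{p^2:\ p\in N,\ \|p\|=1\}\subseteq\R[x]_{2d}
\]
does not meet the subspace $J_{(\leq2d)}$, by Lemma~\ref{lem:real}. So some
linear form $\mu_d$ vanishes on $J_{(\leq2d)}$ and is positive on $C$. Its
moment matrix is positive definite on $N$, and has $J_{(\leq d)}$ in its kernel
because $J$ is an ideal. Thus $M(\mu_d)\succeq0$ and
$K(\mu_d)=J_{(\leq d)}\supseteq F$.
\end{proof}

\begin{lemma}\label{lem:flat}
If $\lambda_s$ is feasible and flat, then $J_{(\leq s)}\subseteq K(\lambda_s)$.
\end{lemma}

\begin{proof}
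Give $H=\R[x]_s/K(\lambda_s)$ the inner product
$\langle[p],[q]\rangle=\lambda_s(pq)$. The rank of a Gram matrix is the
dimension of the span of its vectors, so flatness says that every class in $H$
has a representative in $\R[x]_{s-1}$. For $p,q\in\R[x]_{s-1}$ we have
\[
\langle[x_ip],[q]\rangle=\langle[p],[x_iq]\rangle .
\]
In particular $[p]=0$ implies $[x_ip]=0$. Hence $X_i[p]=[x_ip]$, for
$p\in\R[x]_{s-1}$, defines a self-adjoint operator $X_i$ on $H$. These operators
commute, because
\[
\langle X_iX_j[p],[q]\rangle=\langle X_j[p],X_i[q]\rangle=\lambda_s(x_ix_jpq)
\]
is symmetric in $i$ and $j$. So $p\mapsto p(X)=p(X_1,\dots,X_n)$ is a ring
homomorphism on $\R[x]$ with self-adjoint values.

Put $e=[1]$. Applying one $X_i$ at a time shows that $p(X)e=[p]$ for the
monomials $p$ of degree at most $s$, and so for all $p\in\R[x]_s$. Thus
$f_i(X)e=0$ for all $i$, and therefore $f(X)e=0$ for all $f\in I$.

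Now let $g\in J_{(\leq s)}$, say $f=g^{2t}+\sum_jq_j^2\in I$. Then
\[
0=\langle f(X)e,e\rangle=\|g(X)^te\|^2+\sum_j\|q_j(X)e\|^2 ,
\]
so $g(X)^te=0$. A self-adjoint operator has the same kernel as its positive
powers. Hence $[g]=g(X)e=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Remark~\ref{rem:max} and Lemma~\ref{lem:sep} give
$K(\lambda_d)\subseteq K(\mu_d)=J_{(\leq d)}$.

(b) Let $\lambda_{d+1}$ be a flat extension. By \eqref{eq:cs} we have
$K(\lambda_d)=K(\lambda_{d+1})\cap\R[x]_d$. So $\lambda_{d+1}$ is feasible, and
Lemma~\ref{lem:flat} gives $J_{(\leq d)}\subseteq K(\lambda_d)$.

(c) Let $r=\dim\R[x]_d/J_{(\leq d)}=\rank M(\lambda_d)$. By
Theorem~\ref{thm:rn}, the evaluations at points of $V_\R(I)$ span the dual of
$\R[x]_d/J_{(\leq d)}$. Choose points $v_1,\dots,v_r\in V_\R(I)$ whose
evaluations form a basis, and put $\nu(p)=\sum_kp(v_k)$. On $\R[x]_{2d}$ this
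form is feasible with kernel $J_{(\leq d)}$, so it has the maximum rank $r$. On
$\R[x]_{2d+2}$ its moment matrix is a sum of $r$ positive semidefinite matrices
of rank one, so the rank is still $r$.
\end{proof}

\begin{remark}[Sources]\label{rem:credit}
The $X_i$ are the operators of the truncated Gelfand--Naimark--Segal
construction. See \cite{LQ}, where they are diagonalized to obtain an atomic
measure, and \cite{LM} for commutativity under flatness. Schweighofer
\cite[Section 3]{Sch} also uses positivity in place of a Nullstellensatz, after
extending the form to all degrees. The compactness and separation argument of
Lemma~\ref{lem:sep} is a familiar one for sums of squares modulo a real ideal;
compare \cite{PS} and, in free algebras, \cite{CHMN}. What we gain by applying
these tools directly to \eqref{eq:rr} is that (a) and (b) never require a real
zero to be constructed.
\end{remark}

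\section{Special cases in which an ideal-like kernel suffices}\label{sec:special}

Parts (i) and (ii) below are Claim~\ref{claim} for $n=1$ and for $d=1$. By
Example~\ref{ex:all}, there is no other pair of positive integers $(n,d)$ for
which it holds. Part (iii) keeps the ideal-like hypothesis and raises the
order. Its proof is the known argument for large orders, as in
\cite[Theorem 3.3]{BM}.

\begin{theorem}\label{thm:special}
Let $\lambda_d$ be feasible of maximum rank, with ideal-like kernel. Then
$K(\lambda_d)=J_{(\leq d)}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n=1$ and $d=\max_i\deg f_i\geq1$;
\item[(ii)] $d=1$;
\item[(iii)] $d\geq d_0$, where $d_0$ depends only on $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $K=K(\lambda_d)$. By Theorem~\ref{thm:main}(a) it is enough to show
$J_{(\leq d)}\subseteq K$.

(i) The space $K$ contains a polynomial of degree $d$, so
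$\R[x]_d=\R[x]_{d-1}+K$. Thus $\lambda_d$ is flat and Lemma~\ref{lem:flat}
applies.

(ii) If $1\in K$, then $K=\R[x]_1$ since $K$ is ideal-like. Otherwise
$1\notin\spanl F$, so the linear system $F=0$ is consistent. Every element of
$J_{(\leq1)}$ vanishes on its solutions, and hence lies in
$\spanl F\subseteq K$.

(iii) Let $G$ be a finite Gr\"obner basis of $J$ for a degree compatible order.
By the division algorithm, $J_{(\leq d)}$ is spanned by the products
$x^\alpha g$ of degree at most $d$ with $g\in G$. Since $K$ is ideal-like, it
suffices to show $G\subseteq K$. For each $g\in G$ fix an identity
$g^{2t}+\sum_jq_j^2=\sum_ia_if_i$, and let $d_0$ bound the degrees of all the
$g^t$, $q_j$, $a_i$ and $f_i$. For $d\geq d_0$ the form $\lambda_d$ vanishes on
the right side, so $g^t\in K$ by \eqref{eq:cs}. If $g^k\in K$ with
$2\leq k\leq t$, then $\lambda_d(g^{2k-2})=\lambda_d(g^k\cdot g^{k-2})=0$, so
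$g^{k-1}\in K$. Hence $g\in K$.
\end{proof}

\section{Examples}\label{sec:ex}

In each example we exhibit a feasible form whose kernel is exactly $\spanl F$.
Such a form has maximum rank, since the kernel of every feasible form contains
$\spanl F$.

\begin{example}[Two quadrics: Claim~\ref{claim} is false]\label{ex:two}
Let $n=d=2$ and
\begin{equation}\label{eq:quadrics}
f_1=y-x^2,\qquad f_2=xy-x.
\end{equation}
The common zeros are $(0,0)$, $(1,1)$ and $(-1,1)$. Write $c_k(p)$ for the
coefficient of the monomial $y^k$ in $p$, and define on $\R[x,y]_4$
\[
\lambda_2(p)=\tfrac13\bigl(p(0,0)+p(1,1)+p(-1,1)+c_4(p)\bigr).
\]
If $\deg p\leq2$, then $c_4(p^2)=c_2(p)^2$. So $M(\lambda_2)\succeq0$. In the
basis $1,x,y,x^2,xy,y^2$,
\[
M(\lambda_2)=\frac13
\begin{bmatrix}
3&0&2&2&0&2\\
0&2&0&0&2&0\\
2&0&2&2&0&2\\
2&0&2&2&0&2\\
0&2&0&0&2&0\\
2&0&2&2&0&3
\end{bmatrix}.
\]
The columns $y$ and $x^2$ agree, the columns $x$ and $xy$ agree, and the columns
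$1,x,y,y^2$ are independent. Thus $K(\lambda_2)=\spanl\{f_1,f_2\}$, and
$\lambda_2$ is feasible of maximum rank. Every nonzero element of this kernel
has degree exactly $2$, so only its constant multiples have degree at most $2$.
The kernel is therefore ideal-like, and all hypotheses of Claim~\ref{claim}
hold. However,
\[
y^2-y=(y-1)f_1+xf_2\in I\subseteq J,\qquad y^2-y\notin K(\lambda_2).
\]

By Theorem~\ref{thm:main}(b) this matrix has no flat extension, so it also
refutes \cite[Theorem 2.3]{WRW}. Its rank is $4$, while its kernel has only three
common zeros. This obstruction to a representing measure is due to Curto and
Fialkow \cite{CF96,CF02}.
\end{example}

\begin{example}[All $n\geq2$ and $d\geq2$]\label{ex:all}
Call the variables $x,y,z_1,\dots,z_{n-2}$. With $f_1,f_2$ as in
\eqref{eq:quadrics}, put
\[
h=\prod_{j=2}^{d-1}(y-j),\qquad F=\{hf_1,\,hf_2\},
\]
where $h=1$ if $d=2$. Let $W$ be the space of polynomials of degree at most $d$
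which vanish on $V_\R(I)$.

An element of $W$ vanishes on the hyperplanes $y=j$ for $2\leq j\leq d-1$, so it
equals $hq$ with $\deg q\leq2$. The factor $h$ is nonzero at the three points of
Example~\ref{ex:two}, so $q$ vanishes at these points for every $z$. The
coefficient in $q$ of a nonconstant monomial in $z$ is then an affine function
of $x,y$ with three noncollinear zeros, and so is zero. The three points impose
independent conditions on $\R[x,y]_2$. Hence
\[
W=h\cdot\spanl\{f_1,\ f_2,\ y^2-y\}.
\]
By finite dimensionality there is a finite set $S\subseteq V_\R(I)$ such that
every polynomial of degree at most $d$ vanishing on $S$ lies in $W$. Put
$\lambda_d(p)=\sum_{v\in S}p(v)+c_{2d}(p)$. For $\deg p\leq d$,
\[
\lambda_d(p^2)=\sum_{v\in S}p(v)^2+c_d(p)^2 .
\]
So $M(\lambda_d)\succeq0$ and $K(\lambda_d)=\{p\in W:c_d(p)=0\}=\spanl F$. All
nonzero elements of this kernel have degree $d$, so it is ideal-like. It does
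not contain $h\cdot(y^2-y)\in I_{(\leq d)}$. Thus Claim~\ref{claim} fails for
$(n,d)$. If $(n,d)\neq(2,2)$, the real variety has positive dimension.
\end{example}

In these two examples the missing polynomial lies in $I$ itself. One might hope
to save Claim~\ref{claim} by requiring that $K(\lambda_d)$ contain every
polynomial of degree at most $d$ in the ideal it generates. This is the purpose
of the involutive completion in \cite[Algorithm 1]{WRW}. The last example shows
that it is still not enough. It uses a construction studied by Blekherman
\cite[Section 7]{Ble}: a signed sum of evaluations at the nine common zeros of
two cubics, two of the zeros being complex conjugate.

\begin{example}[Two cubics: the algorithm fails]\label{ex:cubics}
Let $n=2$, $d=3$ and
\[
f_1=x^3-x,\qquad f_2=y^3-2x^2y+y.
\]
Summing over all choices of signs, define a real linear form on $\R[x,y]$ by
\[
\lambda(p)=7p(0,0)+\tfrac32\sum p(\pm1,0)+\tfrac12\sum p(\pm1,\pm1)
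-\tfrac12\sum p(0,\pm\sqrt{-1}),
\]
and let $\lambda_3$ be its restriction to $\R[x,y]_6$. All nine points are zeros
of $f_1$ and $f_2$. So $\lambda$ vanishes on $I$, and
$I_{(\leq3)}\subseteq K(\lambda_3)$. Moments with an odd exponent vanish, and
\[
\lambda(1)=11,\quad \lambda(x^2)=\lambda(x^4)=5,\quad \lambda(y^2)=3,\quad
\lambda(y^4)=1,\quad \lambda(x^{2a}y^{2b})=2\quad(a,b\geq1).
\]
The eight monomials $1,x^2,y^2;\ x,xy^2;\ y,x^2y;\ xy$ span a complement $N$ of
$\spanl\{f_1,f_2\}$ in $\R[x,y]_3$. On them the moment matrix is block diagonal,
with blocks
\[
\begin{bmatrix}11&5&3\\5&5&2\\3&2&1\end{bmatrix},\qquad
\begin{bmatrix}5&2\\2&2\end{bmatrix},\qquad
\begin{bmatrix}3&2\\2&2\end{bmatrix},\qquad
\begin{bmatrix}2\end{bmatrix}.
\]
All four are positive definite; the leading minors of the first are $11$, $30$
and $1$. Hence $\lambda_3$ is feasible of maximum rank, and
\begin{equation}\label{eq:closed}
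K(\lambda_3)=\spanl\{f_1,f_2\}=I_{(\leq3)}.
\end{equation}
The cubic $g=y-x^2y$ lies in $N$, so it is not in $K(\lambda_3)$. But
\[
(1+y^2)\,g=(1-x^2)f_2-2xyf_1 .
\]
Multiplying by $g$ gives $g^2+(yg)^2\in I$, so $g\in J_{(\leq3)}$.

Algorithm 1 of \cite{WRW} alternates two steps. One replaces the current system
by a maximum rank kernel. The other replaces it by polynomials of degree at most
$d$ in the ideal it generates. By Remark~\ref{rem:max} and \eqref{eq:closed},
neither step leads outside $\spanl\{f_1,f_2\}$ on the input $(F,3)$. So $g$ is
never found.
\end{example}

\section{Conclusion}

An ideal-like kernel of maximum rank always lies in the real radical, but it can
miss elements of degree at most $d$ whenever $n,d\geq2$. It can do so even when
it equals the truncation of the ideal it generates. The membership test of
\cite{WRW} is therefore correct when it reports that a polynomial belongs to the
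real radical, and may be wrong when it reports that it does not. The examples do
not affect the use of facial reduction in \cite{WRW} to find matrices of maximum
rank.

The kernel equals the truncated real radical exactly when some maximum rank
matrix has a flat extension. We do not give an efficient way to find such a
matrix. For an effective stopping criterion in positive dimension, see
\cite{BM}.

\appendix
\section{Proof of Lemma~\ref{lem:real}}

Let $\Sigma$ be the set of sums of squares in $\R[x]$. It is closed under sums
and products. Let $g,h\in J$, with $g^{2t}+\sigma\in I$ and $h^{2t}+\tau\in I$
for some $\sigma,\tau\in\Sigma$. We may use the same $t$ for both, since
multiplying these expressions by $g^2$ and $h^2$ respectively raises the
exponent.

Multiplying the first expression by $p^{2t}$ shows that $pg\in J$ for every
$p\in\R[x]$. Next put
\[
w=\bigl((g+h)^2+(g-h)^2\bigr)^{2t}=(2g^2+2h^2)^{2t}.
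\]
Expanding the first form of $w$ gives $w\in(g+h)^{4t}+\Sigma$. Expanding the
second gives $w=ag^{2t}+bh^{2t}$ with $a,b\in\Sigma$. So $w+a\sigma+b\tau$ lies
both in $I$ and in $(g+h)^{4t}+\Sigma$, and $g+h\in J$. Thus $J$ is an ideal.

Finally, if $g=p_1^2+\dots+p_k^2$, then $g^{2t}+\sigma\in p_i^{4t}+\Sigma$ for
each $i$. Hence $p_i\in J$. \qed

\end{document}
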